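# How Much to Shrink in Incremental PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an incremental principal components analysis (IPCA) algorithm should shrink its singular values when the columns are independent and identically distributed. The Tunable Shrinkage algorithm of Halpern and Toledo has a parameter $r$ that leads from Frequent Directions ($r=1$) to the basic incremental SVD ($r=\infty$). For every second-moment matrix with a gap after its $\bar k$th eigenvalue, we give an explicit nonempty window of values of $r$. Inside it, the algorithm almost surely recovers the dominant subspace under every distribution with that matrix, even if it stores only $\bar k$ vectors. Below the window it fails under every such distribution, and above it under some; the two endpoints are left open. We also show that with one spare column a reweighter can find a suitable $r$ by itself. Without one, no reweighter succeeds on all distributions with a gap, provided the dimension is at least $\bar k+2$ and ties are broken by index. Our results on random streams are asymptotic, in a fixed dimension.

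**Keywords:** Principal Components Analysis, Streaming Algorithms, Tunable Shrinkage, Frequent Directions

## 1 Introduction

An IPCA algorithm reads the columns $a_1,a_2,\dots$ of a matrix $A\in\mathbb R^{m\times n}$ once and stores only an $m$-by-$k$ sketch $B$. In the framework of Halpern and Toledo [10], a step computes the SVD of $[B\ \ a_t]$ and keeps the first $k$ left singular vectors $U$. A *reweighter* then maps the $k+1$ singular values $s$ to $k$ new ones. (The framework also allows a filter that modifies $a_t$; we never filter.) Their *Tunable Shrinkage* algorithm uses
$$g(s)=\sqrt{s_{1:k}^2-s_{k+1}^2/r}\,,\qquad r\ge1 .$$
For a target rank $\bar k\le k$, they measure quality by the reconstruction error
$$\mathcal E_n=\frac{\|A_{\bar k}-UU^TA_{\bar k}\|_F}{\|A_{\bar k}\|_F},$$
where $A_{\bar k}$ is the best rank-$\bar k$ approximation of $A$.

The evidence on how to choose $r$ conflicts. The worst-case bound in [10] is best at $r=1$, which is Frequent Directions [8,14], but the experiments in [10] show this choice failing on noisy data. At $r=\infty$, Arora, Cotter and Srebro [2] give a two-point distribution on which the algorithm can stay on the wrong direction forever. We ask: *when the columns are independent samples from one distribution, for which $r$ does $\mathcal E_n$ tend to zero?*

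The answer comes from a simple balance. On average, each column adds to a stored direction its variance and takes from it a common amount, about the discarded variance divided by $r$. If this amount is too large, the right directions die. If it is too small, wrong ones survive. The difficult part is to show that, whatever the distribution, the space vacated by a wrong direction is eventually taken by a right one.

The bounds for Frequent Directions and its variants [6,8,10] allow errors proportional to $n$ on a random stream, so they do not give convergence. Noise-averaged subspace trackers [5,12] are close relatives: without forgetting, Karasalo's update is the case $r=m-k$. Oja's iteration has finite-sample guarantees for light-tailed data and a random start [1,11], and averaging removes its need to know the gap [15]. We do not improve those finite-sample bounds. Our subject is the deterministic SVD-updating algorithms, for which we know of no earlier necessary and sufficient condition for convergence.

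Our contributions are the following: (1) a worst-case bound for Tunable Shrinkage that holds for all $r$ (Section 2); (2) the exact window of $r$, up to its endpoints, that works for all distributions with a given second moment and a gap (Section 3, proved in Sections 4 and 5); (3) a proof that one spare column allows a tuning-free reweighter, and that it is needed when $m\ge k+2$ and ties are broken by index (Section 6); and (4) the limiting law of $n\mathcal E_n^2$ inside the window, for $k=\bar k$ and finite eighth moments (Section 7).

## 2 Runs of Tunable Shrinkage

Throughout, $1\le\bar k\le k<m$ and $1\le r<\infty$. We start from $B_0=0$, which is equivalent to initializing with the first $k$ columns. The SVD routine is any fixed measurable function of its input. We write $\mu_i(C)$ for the $i$th largest eigenvalue of $C$, and $P_V$ for the orthogonal projector on a subspace $V$.

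In step $t$, let $P_t=UU^T$, let $z_t$ be the $(k+1)$st left singular vector, and let $\delta_t=s_{k+1}^2$. Then $C_t=B_tB_t^T$ satisfies
$$C_t=C_{t-1}+a_ta_t^T-D_t,\qquad D_t=\delta_t\,(z_tz_t^T+P_t/r).\tag{1}$$
We call *any* sequence of positive semidefinite matrices $C_0,C_1,\dots$ of rank at most $k$ a *run* with parameters $(k,r)$ if it satisfies (1), where $\delta_t\ge0$, $P_t$ is an orthogonal projector of rank $k$ with $P_tC_t=C_t$, and $z_t$ is a unit vector with $P_tz_t=0$. For a run, put
$$S_t=\sum_{s\le t}a_sa_s^T,\qquad H_t=\frac1r\sum_{s\le t}\delta_s,\qquad N_t=D_t-\frac{\delta_t}{r}I .$$
Then
$$\operatorname{tr}D_t=(k+r)\delta_t/r,\qquad N_tP_t=0,\qquad \delta_t\le r\|a_t\|^2.\tag{2}$$
The inequality holds because $\delta_t/r\le\mu_{k+1}(C_t+D_t)=\mu_{k+1}(C_{t-1}+a_ta_t^T)\le\|a_t\|^2$.

The nonzero eigenvalues of $D_t$ are $\delta_t$ and $k$ copies of $\delta_t/r$. Hence $\operatorname{tr}((I-\Pi)D_t)\ge(k+1-j)\delta_t/r$ for every orthogonal projector $\Pi$ of rank $j$ with $1\le j\le k$. Since $\sum_{t\le n} D_t\preceq C_0+S_n$,
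$$(k+1-j)H_n\le\operatorname{tr}\big((I-\Pi)(C_0+S_n)\big).\tag{3}$$
The usual Frequent Directions argument [6,8] now gives a worst-case bound.

**Proposition 1.** *For every matrix $A$, Tunable Shrinkage satisfies*
$$\|A-UU^TA\|_F^2\le\frac{k+r}{k+1-\bar k}\,\|A-A_{\bar k}\|_F^2 .$$

*Proof.* The left side equals $\operatorname{tr}((I-P_n)\sum_tD_t)\le(k+r)H_n$. Apply (3) with the projector on the range of $A_{\bar k}$, enlarged to rank $\bar k$ if necessary. ∎

Theorem 2 of [10] requires $r<k/\bar k$ and has the larger factor $k/(k-\bar kr)$. Removing the restriction matters, because the useful values of $r$ can be of order $m$.

## 3 The Recovery Window

From now on the columns are independent copies of a vector $a$ with $\mathbb E\|a\|^2<\infty$. Let $\Sigma=\mathbb E\,aa^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $e_i$, and put $T_j=\sum_{i>j}\lambda_i$. We call the distribution a *source* if $\lambda_{\bar k}>\lambda_{\bar k+1}$. Define
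$$r_-=\frac{T_{\bar k}}{\lambda_{\bar k}}-(k-\bar k),\qquad r_+=\frac{\lambda_{\bar k}+T_{k+1}}{\lambda_{k+1}},$$
with $r_+=\infty$ if $\lambda_{k+1}=0$.

**Theorem 1.** *Fix a positive semidefinite $\Sigma$ with $\lambda_{\bar k}>\lambda_{\bar k+1}$.*

*(a) If $r_-<r<r_+$, then for every source with second moment $\Sigma$, almost surely $\mathcal E_n\to0$ and the span of the first $\bar k$ columns of $U$ converges to $\operatorname{span}(e_1,\dots,e_{\bar k})$.*

*(b) If $r<r_-$, then for every such source, almost surely $\limsup\mathcal E_n>0$.*

*(c) If $r>r_+$, then for some such source, $\liminf\mathcal E_n>0$ with positive probability.*

Part (a) needs no density, no boundedness, no random start and no spare columns. Both classical algorithms can miss the window. For $k=\bar k=1$ and eigenvalues $(2,1,1,1)$, it is $3/2<r<4$.

**Corollary 1.** *(a) If $\lambda_{k+1}>0$, the window contains $T_k/\lambda_{k+1}$. This number is the limit of the stable rank $\|A-A_k\|_F^2/\|A-A_k\|_2^2$.*

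*(b) Let $k=\bar k$. The choice $r=\sqrt{m-k}$ gives $\mathcal E_n\to0$ almost surely on every source with $\lambda_k>\sqrt{m-k}\,\lambda_{k+1}$. If $1<\kappa<\sqrt{m-k}$, then no single $r$ does so on all sources with $\lambda_k=\kappa\lambda_{k+1}$.*

*Proof.* Part (a) follows from
$$r_-\le T_k/\lambda_{\bar k}<T_k/\lambda_{k+1}<r_+ .\tag{4}$$
For (b), we have $r_-\le(m-k)\lambda_{k+1}/\lambda_k$, with equality for a flat tail. We also have $r_+\ge\lambda_k/\lambda_{k+1}$, with equality when $T_{k+1}=0$. If $\kappa<\sqrt{m-k}$, every $r$ is either below $(m-k)/\kappa$ or above $\kappa$. ∎

The tuning rule in (a) depends only on the shape of the noise spectrum. For comparison with (b), Frequent Directions fails on a flat tail whenever $\lambda_k/\lambda_{k+1}<m-k$.

As an example, take the first synthetic family of [10] with $m=200$ and $k=\bar k=2$, but with unsorted columns. Its window is about $5.8<r<231$. The experiment in [10] sorts the columns, so the theorem does not apply to it literally. It does agree with the failure reported there at $r=1$ and the improvement under weaker shrinkage.

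## 4 Scaling Limits

We study runs through their large-scale limits, as is customary for queueing networks [4] and stochastic approximation [3]. In this section $\Sigma$ is any positive semidefinite matrix.

A *path* is a Lipschitz pair $(C(\tau),H(\tau))$, $\tau\ge0$, such that $H(0)=0$, $C(\tau)$ is positive semidefinite of rank at most $k$, and almost everywhere
$$\operatorname{tr}\dot C=\operatorname{tr}\Sigma-(k+r)\dot H,\qquad \dot CC=(\Sigma-\dot HI)\,C.\tag{5}$$

**Lemma 1.** *Take a sequence of runs and numbers $L_n\to\infty$. Suppose that $C_0^{(n)}/L_n$ is bounded and that $S^{(n)}_{\lfloor\tau L_n\rfloor}/L_n\to\tau\Sigma$ locally uniformly. Then a subsequence of $(C^{(n)}_{\lfloor\tau L_n\rfloor},H^{(n)}_{\lfloor\tau L_n\rfloor})/L_n$ converges locally uniformly to a path.*

*Proof.* Let $G_t=\sum_{s\le t}N_s=C_0+S_t-H_tI-C_t$. By (2), the total variations of $C$, $H$ and $G$ between times $s<t$ are at most a constant times $\operatorname{tr}(S_t-S_s)$. The Arzelà–Ascoli argument therefore gives Lipschitz limits, and the trace identity passes to the limit. The sums $L_n^{-2}\sum_{s\le\tau L_n}N_sC_s$ vanish by (2). They converge to $\int_0^\tau\dot GC$, because the convergence is uniform and the variations are bounded. Hence $\dot GC=0$ almost everywhere. ∎

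Let $\Pi(\tau)$ project on the range of $C(\tau)$, and let $\Pi^\perp=I-\Pi$. If $C(\tau)v=0$, then $v^TCv$ has a minimum at $\tau$. So $\Pi^\perp\dot C\Pi^\perp=0$ almost everywhere, and (5) gives
$$\dot C=\Sigma-\Pi^\perp\Sigma\Pi^\perp-\dot H\,\Pi,\qquad \dot H=\frac{\operatorname{tr}(\Pi^\perp\Sigma)}{k+r-\operatorname{rank}\Pi}.\tag{6}$$
This is the dynamical low-rank approximation [13] of $\dot C=\Sigma-\dot HI$, except that the rank may change. Paths need not be unique.

An *equilibrium of level $h$* is a matrix $X=(\Sigma-hI)P_V$ with $\operatorname{tr}X=\operatorname{tr}\Sigma-(k+r)h$, where $V$ is a $\Sigma$-invariant subspace of dimension at most $k$ on which all eigenvalues exceed $h$. The level is determined by these eigenvalues, so equilibria have finitely many levels and traces.

**Lemma 2.** *On every path, $H$ is concave and $\operatorname{tr}C$ is convex. If $C(0)=0$ and $\operatorname{tr}C(\sigma)\ge\sigma\operatorname{tr}C(1)$ for some $0<\sigma<1$, then $C(\tau)=\tau X$ on $[0,1]$ for an equilibrium $X$.*

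*Proof.* Fix $\tau_0>0$ and let $j=\operatorname{rank}C(\tau_0)$. Near $\tau_0$, let $F(\tau)$ project on the top $j$ of the eigenvectors $u_1,u_2,\dots$ of $C(\tau)$. This projector is Lipschitz, and its range lies in that of $C$. First-order perturbation theory and (5) give, almost everywhere,
$$\dot F=\sum_{i\le j<l}\frac{u_l^T\Sigma u_i}{\mu_i-\mu_l}(u_iu_l^T+u_lu_i^T),\qquad \frac{d}{d\tau}\operatorname{tr}(F\Sigma)=2\sum_{i\le j<l}\frac{(u_l^T\Sigma u_i)^2}{\mu_i-\mu_l}\ge0 .$$
The function $\psi=\operatorname{tr}(FC)+jH$ has derivative $\operatorname{tr}(F\Sigma)$, so it is convex near $\tau_0$. The function
$$\phi=\operatorname{tr}C+jH=\operatorname{tr}C(0)+\tau\operatorname{tr}\Sigma-(k+r-j)H$$
satisfies $\phi\ge\psi$, with equality at $\tau_0$. Thus the continuous function $-H$ has a local supporting line at every point, and so it is convex. By (5), $\operatorname{tr}C$ is convex too.

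Under the additional hypothesis, convexity forces $\operatorname{tr}C$ and $H$ to be linear on $[0,1]$. Near any $\tau_0\in(0,1)$, the function $\phi-\psi$ is then concave, nonnegative and zero at $\tau_0$. So it vanishes near $\tau_0$. There $\Pi=F$ and $\operatorname{tr}(F\Sigma)$ is constant. By the displayed formulas, $F$ is constant and commutes with $\Sigma$. Hence $\Pi$ is constant on $(0,1)$, and (6) finishes the proof. ∎

**Lemma 3.** *Let $\lambda=\mu_1(\Sigma)>\operatorname{tr}\Sigma/(k+r)$, and let $e$ be a unit eigenvector for $\lambda$. If a path starts at $C(0)=bb^T$ with $e^Tb\ne0$, then $\liminf_{\tau\to\infty}\operatorname{tr}C(\tau)/\tau>0$.*

*Proof.* By concavity there is a $\tau_*\in[0,\infty]$ with $\dot H\ge\lambda$ before $\tau_*$ and $\dot H<\lambda$ after it. Before $\tau_*$, the trace of $C$ decreases at rate at least $(k+r)\lambda-\operatorname{tr}\Sigma>0$. So $\tau_*$ is finite.

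Almost everywhere, $\dot\mu_i=v^T\dot Cv$ for a unit eigenvector $v$ of $\mu_i$. By (6), this is nonpositive before $\tau_*$. Hence $C=\mu uu^T$ on $[0,\tau_*]$, with $\|u\|=1$. While $\mu>0$, (6) gives $\mu\dot u=\Sigma u-(u^T\Sigma u)u$. So $u$ is proportional to $\exp(s\Sigma)b$, where $s=\int d\tau/\mu$.

Suppose that $\mu$ reaches zero by time $\tau_*$. Since $\mu$ is Lipschitz, $s\to\infty$ as this happens, and so $u^T\Sigma u\to\lambda$. Then $\dot H\to(\operatorname{tr}\Sigma-\lambda)/(k+r-1)<\lambda$, a contradiction. Therefore $y=e^TCe$ is positive at $\tau_*$.

After $\tau_*$, (6) gives
$$\dot y\ge(\lambda-\dot H)\|\Pi e\|^2\ge(\lambda-\dot H)\,y/\operatorname{tr}C .$$
The factor $\lambda-\dot H$ is positive and nondecreasing. If $\operatorname{tr}C$ were bounded, $y$ would grow exponentially, which is impossible because $y\le\operatorname{tr}C$. So $\operatorname{tr}C$ is unbounded and convex, and it grows at least linearly. ∎

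The next lemma says that unused capacity has a chance of finding a direction that can sustain itself.

**Lemma 4.** *Consider a random run with a fixed $C_0$, whose inputs are independent copies of a vector with second moment $\Sigma$. If $\mu_1(\Sigma)>\operatorname{tr}\Sigma/(k+r)$, then $\Pr(C_t/t\to0)<1$.*

*Proof.* Suppose that $C_t/t\to0$ almost surely. Take $e$ as in Lemma 3, and a point $b$ in the support of the inputs with $e^Tb\neq0$. By the strong law and Egorov's theorem, there is a function $\omega(t)=o(t)$ such that, with positive probability, $\|S_t-t\Sigma\|\le\omega(t)$ for all $t$. So for each $L$ the event
$$\|a_t-b\|\le1/L\ \ (t\le L),\qquad\|S_{L+t}-S_L-t\Sigma\|\le\omega(t)\ \ (t\ge0)$$
has positive probability. Choose a realization in it with $C_t/t\to0$, and put $C_t^{(L)}=C_{L+t}$.

Inequality (3), with the projector on $b$, gives $H_L=o(L)$. Hence $C_0^{(L)}/L\to bb^T$. By Lemmas 1 and 3, a subsequence of these runs, scaled by $L$, converges to a path with $\operatorname{tr}C(\tau)\ge2c\tau$ for all $\tau\ge\tau_0$, for some $c,\tau_0>0$. Decreasing $c$, we may assume that it is not the trace of an equilibrium.

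Let $t_L$ be the first $t\ge\tau_0L$ with $\operatorname{tr}C_t^{(L)}\le ct$. It is finite by our choice of realization. Locally uniform convergence gives $t_L/L\to\infty$ along the subsequence. Apply Lemma 1 again, now scaling by $t_L$. The resulting path has $C(0)=0$, $\operatorname{tr}C(1)=c$ and $\operatorname{tr}C(1/2)\ge c/2$. By Lemma 2, $c$ is the trace of an equilibrium, a contradiction. ∎

## 5 The Limit of the Sketch

We return to Tunable Shrinkage on a source. Call its run *crowded* if, for every $K$, the set $\{t:\mu_k(C_t)\le K\}$ has lower density zero. Informally, the last column of a crowded sketch is almost never free.

**Theorem 2.** *For every source, the following hold almost surely. The ratio $H_t/t$ converges to a limit $h$, and every limit point of $C_t/t$ is an equilibrium $X=(\Sigma-hI)P_V$ of level $h$. Moreover, with $M=\Sigma-hI-X$:*

*(a) If the run is crowded, then $h\le\lambda_k$.*

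*(b) If $M$ has a positive eigenvalue for some limit point, then the run is crowded and $\dim\ker M\ge k$.*

Note that $\ker M=V+\ker(\Sigma-hI)$. This space is spanned by eigenvectors whose eigenvalues are at least $h$.

*Proof.* **Step 1: limit points.** Assume $S_t/t\to\Sigma$, and let $f_t=\operatorname{tr}C_t/t$. Suppose that $\liminf f_t<c<c'<\limsup f_t$, where $c$ is not the trace of an equilibrium. Choose $s_n\to\infty$ with $f_{s_n}\ge c'$, and let $t_n$ be the first later time with $f_{t_n}\le c$.

Since $f_t-f_{t-1}\to0$, the path that Lemma 1 gives for $L_n=t_n$ has $\operatorname{tr}C(1)=c$. By continuity of the path, $s_n/t_n$ stays away from $1$. So $\operatorname{tr}C(\sigma)\ge c\sigma$ for $\sigma$ close to $1$, contradicting Lemma 2.

Thus $f_t$ converges, and by (2) so does $H_t/t$. Every path obtained by scaling this run therefore has a linear trace. By Lemma 2, if $C_{t_n}/t_n\to X$, then $X$ is an equilibrium of level $h$ and $C_{\lfloor\tau t_n\rfloor}/t_n\to\tau X$ uniformly on $[0,1]$.

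**Step 2: the sketch at a typical time.** The sketch may contain eigenvalues of any intermediate size, so we compactify it. Put
$$R_t=(I+C_t)^{-1},\qquad Z_t=(R_t,P_t,z_t,\delta_t,a_t),\qquad\Delta_t=a_ta_t^T-D_t .$$
Then $0\preceq R_t\preceq I$ and
$$R_{t-1}-R_t=R_t\Delta_tR_{t-1}=R_{t-1}\Delta_tR_t,\qquad R_t(I-P_t)=I-P_t.\tag{7}$$

We discard a null set so that the strong law holds for $a_ta_t^T$ and for $\|a_t\|^2\mathbf 1\{\|a_t\|>K\}$, for all integers $K$. By the strong law for bounded martingale differences, we may also assume that
$$\frac1n\sum_{t\le n}\varphi(Z_t,\dots,Z_{t+s})\big(\chi(a_{t+s+1})-\mathbb E\chi(a)\big)\to0\tag{8}$$
for all $s\ge0$ and all complex exponentials $\varphi,\chi$ with rational frequencies.

Fix a remaining realization and times $t_n$ with $C_{t_n}/t_n\to X$. Consider the law of $(Z_\theta,Z_{\theta+1},\dots)$, where $\theta$ is uniform on $\{1,\dots,t_n\}$. These laws are tight, and under them $\|a\|^2$ and $\delta$ are uniformly integrable. A subsequence converges weakly to the law of a stationary sequence, which we again denote by $(Z_t)_{t\ge0}$. In the rest of the proof, probabilities refer to this sequence, and $X$, $h$ and $M$ are constants.

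The limit satisfies (7) and the conditions on $P_t$, $z_t$ and $\delta_t$, because these are closed conditions. By (8), its inputs $a_1,a_2,\dots$ are independent copies of $a$, independent of $Z_0$. Uniform integrability gives $\mathbb E\Delta_1=X$. Finally $R_0X=0$, by Step 1 and the identity $R_tC_t/t=(I-R_t)/t$ in the original run.

By (7), the space $W=\ker R_t$ does not depend on $t$, and $V\subseteq W\subseteq\operatorname{range}P_t$. It consists of the directions of infinite weight. Let $Q=I-P_W$ and $C'_t=R_t^+-Q$, where $R_t^+$ is the pseudoinverse. Then (7) gives
$$C'_t\succeq0,\qquad C'_t(I-P_t)=0,\qquad C'_t-C'_{t-1}=Q\Delta_tQ .$$
If $k'=k-\dim W\ge1$, this makes $C'$ a run in $W^\perp$ with parameters $(k',r)$, inputs $Qa_t$ and projectors $P_t-P_W$.

By Birkhoff's theorem, $(C'_t-C'_0)/t$ converges almost surely and in $L^1$. By stationarity, $C'_t/t\to0$ in probability. Since $W$ is shift invariant,
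$$C'_t/t\to0\ \text{ almost surely},\qquad\mathbb E[Q\Delta_1Q\mid W]=0.\tag{9}$$

**Step 3: $W$ lies in $\ker M$.** Put $\bar h=\mathbb E[\delta_1\mid W]/r$ and $\bar N=\mathbb E[N_1\mid W]$, and let
$$Y=\mathbb E[\Delta_1\mid W]-X=M-(\bar h-h)I-\bar N .$$
We have $\mathbb EY=0$. By (9), $QYQ=0$. By (2), $\bar N=Q\bar NQ$ and $\operatorname{tr}Y=-(k+r)(\bar h-h)$. It follows that $\operatorname{tr}(Y\bar N)=0$ and that $(\operatorname{tr}Y)^2=(\operatorname{tr}P_WY)^2\le k\|Y\|_F^2$. Therefore
$$\operatorname{tr}(YM)=\|Y\|_F^2-\frac{(\operatorname{tr}Y)^2}{k+r}\ge\frac{r}{k+r}\|Y\|_F^2 .$$
The left side has mean zero, so $Y=0$ almost surely. Hence $\bar h=h$ and $\bar N=M$, and so $W\subseteq\ker M$.

**Step 4: conclusion.** The $k$th smallest eigenvalue of $R_t$ is a continuous function of $R_t$. In the original run it equals $1/(1+\mu_k(C_t))$, and in the limit it vanishes exactly when $\dim W=k$.

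Suppose that the run is crowded. Choose $t_n\to\infty$ so that $\mu_k(C_t)\le n$ for at most a fraction $1/n$ of the times $t\le t_n$, and so that $C_{t_n}/t_n$ converges. Then $\dim W=k$ almost surely. Step 3 gives $\dim\ker M\ge k$, and so $h\le\lambda_k$. This proves (a).

Now let $e$ be a unit eigenvector of $M$ with a positive eigenvalue. Then $e\perp W$ and $e^T\Sigma e>h$. On the event $k'\ge1$, condition on $Z_0$. The inputs of the run $C'$ have second moment $Q\Sigma Q$. By (9) and Step 3, its trace is $\mathbb E[\operatorname{tr}QD_1Q\mid W]=(k'+r)h$, while its top eigenvalue exceeds $h$. So Lemma 4 contradicts (9). Therefore $\dim W=k$ almost surely. This implies that the run is crowded and that $\dim\ker M\ge k$, which proves (b). ∎

It remains to see which equilibria Theorem 2 allows.

**Lemma 5.** *Let $X$ be a limit point as in Theorem 2. If $M\preceq0$ or $r<r_+$, then $V$ contains every $e_i$ with $i\le\bar k$ and $\lambda_i>h$.*

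*Proof.* This is immediate if $M\preceq0$. Otherwise, Theorem 2(b) gives a $k$-dimensional space $V'$ with $V\subseteq V'\subseteq\ker M$. It is $\Sigma$-invariant, all its eigenvalues are at least $h$, and those outside $V$ equal $h$. The trace condition on $X$ becomes $rh=\operatorname{tr}(\Sigma(I-P_{V'}))$. It suffices to show that $V'$ contains $e_1,\dots,e_{\bar k}$.

If it does not, then $\Sigma$ has an eigenvalue at least $\lambda_{\bar k}$ on $V'^\perp$. This gives $rh\ge\lambda_{\bar k}+T_{k+1}$. Since $\lambda_{\bar k}>\lambda_{k+1}$, it also forces an eigenvalue at most $\lambda_{k+1}$ on $V'$, so $h\le\lambda_{k+1}$. Together these contradict $r<r_+$. ∎

*Proof of Theorem 1.* The function $\Psi(x)=(k+r)x+\sum_{i\le k}(\lambda_i-x)_+$ is continuous and strictly increasing. Define $h_*$ by $\Psi(h_*)=\operatorname{tr}\Sigma$. Every equilibrium has $\operatorname{tr}\Sigma=(k+r)h+\operatorname{tr}X\le\Psi(h)$, so $h\ge h_*$. For $j\le k$,
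$$\Psi(\lambda_j)-\operatorname{tr}\Sigma=(k+r-j)\lambda_j-T_j.\tag{10}$$
Thus $\lambda_{\bar k}-h_*$ has the sign of $r-r_-$. Also, the strong law and the gap give, almost surely,
$$\mathcal E_n^2=\frac{\sum_{j\le\bar k}\lambda_j\|(I-P_n)e_j\|^2}{\sum_{j\le\bar k}\lambda_j}+o(1).\tag{11}$$

(a) Suppose that $h\ge\lambda_{\bar k}$. By Lemma 5, $V$ then contains all eigenvectors with eigenvalue above $h$. So $\Psi(h)=\operatorname{tr}\Sigma$ and $h=h_*<\lambda_{\bar k}$, a contradiction.

Hence $h<\lambda_{\bar k}$, and Lemma 5 puts $e_1,\dots,e_{\bar k}$ in $V$. They span the dominant eigenspace of every limit point of $C_t/t$, with a gap of at least $\lambda_{\bar k}-\max(h,\lambda_{\bar k+1})$. The claim follows from (11). We also obtain $\mu_{\bar k}(C_t)/t\to\lambda_{\bar k}-h>0$.

(b) Here $h\ge h_*>\lambda_{\bar k}$. For $e=e_{\bar k}$, (1) gives
$$0\le e^TC_ne\le e^TS_ne-\sum_{t\le n}\frac{\delta_t}{r}\|P_te\|^2 .$$
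So $\liminf\|P_te\|^2\le\lambda_{\bar k}/h<1$, and (11) applies.

(c) We adapt the example of [2]. Let $w=\operatorname{tr}\Sigma$, and let $a=\sqrt w\,e_i$ with probability $\lambda_i/w$. Put $J=\{1,\dots,k+1\}\setminus\{\bar k\}$. With positive probability, the first $kL$ columns consist of $L$ copies of $\sqrt w\,e_i$ for each $i\in J$.

As long as all $k$ stored eigenvalues exceed $w$, a column with index in $J$ adds $w$ to its eigenvalue. Any other column is discarded and subtracts $w/r$ from all of them. The stored eigenvalues are thus random walks with drifts $\lambda_i-(\lambda_{\bar k}+T_{k+1})/r>0$. For large $L$ they all stay above $w$ forever with positive probability. In that case $P_ne_{\bar k}=0$ for all large $n$, and (11) applies. ∎

## 6 Self-Tuning Reweighters

The window depends on $\Sigma$. We now ask whether a cleverer reweighter can do without this knowledge. We allow it to use all the singular values it has seen, as well as private random bits. Call it *universal* if $\mathcal E_n\to0$ almost surely for every source in $\mathbb R^m$.

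**Theorem 3.** *(a) If $k>\bar k$, there is a deterministic universal reweighter whose state consists of three integers. It runs Tunable Shrinkage and almost surely restarts only finitely often.*

*(b) Let $k=\bar k\le m-2$. Suppose that the SVD routine returns coordinate vectors, with ties ordered by index, whenever $BB^T+aa^T$ is diagonal. Then no reweighter is universal.*

The idea of (a) is that a spare column makes both ways of failing visible. If $r$ is too small, the $\bar k$th eigenvalue of the sketch does not grow linearly. If a wrong direction has blocked a right one, the run is crowded. We search for $r$ by enumeration, in the manner of Gold [9]. Part (b) is an instance of the incomplete learning that is familiar from bandit problems [16].

*Proof.* (a) Fix a list of pairs $(r,K)$, with $r\ge1$ rational and $K$ a positive integer, in which every pair occurs infinitely often. Each *stage* takes the next pair and runs Tunable Shrinkage from a zero sketch. At every time $t\ge K$, counted from the start of the stage, it makes two tests:

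1. $\mu_{\bar k}(C_t)\ge t/K$.
2. If $r>1$, then $\mu_k(C_s)\le K$ for at least $t/K$ of the times $s\le t$.

When a test fails, the reweighter returns zeros and begins the next stage. It stores the stage number, $t$, and the count in the second test.

A stage starts at a stopping time, so Theorem 2 applies to it. Suppose that it never ends. The first test gives $\dim V\ge\bar k$ for every limit point, so $h<\lambda_{\bar k}$. By the second test, either $r=1<r_+$, or the run is not crowded and $M\preceq0$. In both cases Lemma 5 puts $e_1,\dots,e_{\bar k}$ in $V$, and $\mathcal E_n\to0$ as before.

It remains to find a pair whose stage never ends with positive probability. Since that pair recurs, almost surely some stage then never ends. Note that $\lambda_k<\lambda_{\bar k}$, because $k>\bar k$.

If $T_k\le\lambda_k$, then $r_-\le T_k/\lambda_{\bar k}<1$, and we take $r=1$. Otherwise we take a rational $r$ with $\max(1,r_-)<r<T_k/\lambda_k$, which is possible by (4). In this second case (10) gives $h\ge h_*>\lambda_k$, so the run is not crowded by Theorem 2(a).

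In both cases $r$ is in the window, so $\mu_{\bar k}(C_t)/t$ has a positive limit. Almost surely, then, both tests hold for all $t\ge K$ once $K$ is large enough. Some fixed $K$ therefore works with positive probability.

(b) Consider two sources supported on the first $k+2$ coordinate vectors, with probabilities proportional to
$$(6,\dots,6,\,4,\,3,\,3)\qquad\text{and}\qquad(6,\dots,6,\,4,\,5,\,1).$$
Under both, the columns of $U$ are always coordinate vectors. Let $V_0$ be the span of the first $k$ coordinate vectors. It is the dominant subspace of the first source but not of the second.

If the reweighter succeeds on the first source, there is a $t_0$ such that, with positive probability, $U$ spans $V_0$ at all times $t\ge t_0$. Suppose that $U$ spans $V_0$ at some time. Then coordinate vectors $k+1$ and $k+2$ produce the same singular values in the next step. They also produce the same new sketch, unless $U$ leaves $V_0$, in which case both make it leave. Their total probability is the same under the two sources.

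So, given the history up to $t_0$, the probability of staying in $V_0$ forever is the same under both sources. The laws of that history, including the random bits, have the same null sets. Hence $U$ stays in $V_0$ with positive probability under the second source too, and the reweighter fails there by (11). ∎

Part (a) is an existence result. We do not bound the number of restarts.

## 7 Accuracy Inside the Window

Finally, we show that without spare columns the whole window gives an error of order at most $n^{-1/2}$.

**Theorem 4.** *Let $k=\bar k$ and $r_-<r<r_+$, and take a source with $\mathbb E\|a\|^8<\infty$. Put $h=T_k/r$. Then $n\mathcal E_n^2$ converges in distribution to $\sum_{j\le k<i}\lambda_j\zeta_{ij}^2\big/\sum_{j\le k}\lambda_j$, where the $\zeta_{ij}$ are centered, jointly Gaussian, and*
$$\operatorname{Var}\zeta_{ij}=\frac{\mathbb E[(e_i^Ta)^2(e_j^Ta)^2]}{(\lambda_j-\lambda_i)^2}\cdot\frac{(\lambda_i-h)^2}{(\lambda_j-h)(\lambda_j+h-2\lambda_i)} .$$

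The first factor is the sampling variance of offline PCA. The second is the relative price of streaming. It is small when $h$ is close to the noise eigenvalues.

We use the following case of Fabian's theorem [7, Theorem 2.2]. Let
$$y_t=(I-\Gamma_t/t)\,y_{t-1}+\Phi_t\xi_t/t+\eta_t/t^{3/2},$$
where the $\xi_t$ are identically distributed, centered, square integrable and independent of the past. Suppose that $\Gamma_t$ and $\Phi_t$ are determined by the past. Suppose also that almost surely $\eta_t\to0$, $\Phi_t\to\Phi$ and $\Gamma_t\to\operatorname{diag}(\gamma_p)$, where the limits are constant and all $\gamma_p>1/2$. Then $\sqrt n\,y_n$ is asymptotically centered normal, with covariances $\operatorname{Cov}(\Phi\xi_1)_{pq}/(\gamma_p+\gamma_q-1)$.

*Proof of Theorem 4.* By the proof of Theorem 1, $C_t/t\to X=\sum_{j\le k}(\lambda_j-h)e_je_j^T$. Let $\pi(C)$ project on the top $k$ eigenvectors of $C$. This map is smooth near $X$ and invariant under scaling. At a matrix $C$ of rank $k$, its derivative in a direction $Y$ is $QYC^++C^+YQ$, where $Q=I-\pi(C)$.

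For large $t$ we have $P_{t-1}=\pi(C_{t-1})$ and $P_t=\pi(C_{t-1}+a_ta_t^T)$. Therefore, with $Q=I-P_{t-1}$,
$$P_t=P_{t-1}+Qa_ta_t^TC_{t-1}^++C_{t-1}^+a_ta_t^TQ+O(\|a_t\|^4/t^2).$$
Work in the basis $e_1,\dots,e_m$. Let $x_t$ be the block $j\le k<i$ of $P_t$, and let $\xi_t=a_ta_t^T-\Sigma$. Up to $O(\|x_t\|^2)$, the matrix $(I-P_t)\Sigma P_t$ is supported on this block, with entries $(\lambda_i-\lambda_j)x_{t,ij}$. Also $tC_{t-1}^+\to X^+$. So $x_t$ satisfies Fabian's recursion with
$$\gamma_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_j-h},\qquad(\Phi\xi)_{ij}=\frac{\xi_{ij}}{\lambda_j-h},\qquad\eta_t=O(\|a_t\|^4/\sqrt t).$$
The eighth moment gives $\eta_t\to0$ almost surely. The finitely many early steps are absorbed in $\eta_t$.

The condition $\gamma_{ij}>1/2$ reads $h>2\lambda_i-\lambda_j$. Put $d=\lambda_k-\lambda_{k+1}$. The inequality $r<r_+$ gives
$$h\ge\lambda_{k+1}T_k/(T_k+d)>\lambda_{k+1}-d,$$
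so the condition holds for all $j\le k<i$.

The same block of $\pi(S_n)$ equals $w_n+O_P(1/n)$, where $w_{n,ij}=(S_n)_{ij}/(n(\lambda_j-\lambda_i))$. The sequence $w_t$ satisfies the recursion with all exponents equal to $1$. Apply Fabian's theorem to $(x_t,w_t)$, and write $v$ for the first factor in the statement. The limiting variances of $\sqrt n\,x_{n,ij}$ and $\sqrt n\,w_{n,ij}$ are $v\gamma_{ij}^2/(2\gamma_{ij}-1)$ and $v$, and their covariance is $v$. Their difference therefore has limiting variance $v(\gamma_{ij}-1)^2/(2\gamma_{ij}-1)$, which is the stated expression.

Finally, up to $O_P(1/n)$, the matrix $(I-P_n)\pi(S_n)$ consists of the block $w_n-x_n$. The theorem follows from
$$\mathcal E_n^2=\frac{\operatorname{tr}\big((I-P_n)\,\pi(S_n)\,S_n\,\pi(S_n)\,(I-P_n)\big)}{\operatorname{tr}(\pi(S_n)S_n)}$$
and $S_n/n\to\Sigma$. ∎
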